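# Conditional Gaussianity Gives a Short Proof of the Gaussian Process Limit of Graph Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Ayday, Yang and Ghoshdastidar (2026) showed that randomly initialised graph transformers (GAT, Graphormer, Specformer and GTN) converge to Gaussian processes as their widths and numbers of heads grow. Their argument applies a central limit theorem for exchangeable arrays at two levels. We prove the same theorems without any central limit theorem. At finite width, the values, the attention scores and the outputs of a layer are each exactly Gaussian after a suitable conditioning, so one elementary law of large numbers handles all three. Each architecture then requires a single covariance computation. The proof covers every fixed depth, singular kernels and arbitrary relative growth rates, and it needs no independence between the attention matrices and the values they multiply.

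## 1 Introduction

Attention-based graph neural networks aggregate node features with weights that the network itself computes. This makes them hard to analyse even at initialisation. The neural network Gaussian process (NNGP) limit replaces a random network by a deterministic recursion of kernels. Ayday et al. (2026) derived this recursion for four graph transformers and used it to study oversmoothing. The limit theorems are their main technical result and the subject of this paper.

Their proof follows Hron et al. (2020), who extended the method of Matthews et al. (2018) to attention. One projects onto a line and applies a central limit theorem for exchangeable arrays, once over channels for the scores and once over heads for the outputs. Each application calls for limits of second and mixed fourth moments, a third-moment bound and uniform integrability. For graph transformers this takes more than twenty auxiliary statements, together with lemmas imported from Hron et al.

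Networks without attention admit a more direct method: condition on the preceding layer and show that its Gram matrix concentrates (Lee et al., 2018; Novak et al., 2019; Hanin, 2021). Hron et al. point out the obstacle for attention, which is that the conditional covariance of a head stays random at infinite width. Agazzi et al. (2026) use conditioning for attention under a scaling that makes the limiting scores deterministic. Sakai et al. (2025) and Zhu and Li (2026) keep the standard scaling and obtain the scores by central limit arguments. Their number of heads is fixed, and their limits are Gaussian mixtures. This suggests a question: *can conditioning alone give the joint limit in width and number of heads?*

**Contributions and significance.** We show that it can, by giving a self-contained proof of Theorems 6, 9, 11 and 34 of Ayday et al.

*The scores need no central limit theorem.* GAT scores are exactly Gaussian given the values, and dot-product scores are exactly Gaussian given the layer input and the queries. The heads of a layer can therefore be averaged by the same lemma as the channels of a dense layer.

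*One argument serves all four architectures.* The output covariance depends on the values only through Gram matrices with deterministic limits. Dependence between scores and values is then harmless. Such dependence occurs in GAT, where both use the same weight matrix, and in Specformer when layers share an encoder.

The coupling through matrix square roots in Lemma 5 is standard for dense networks; see Hanin (2021) and Basteri and Trevisan (2022). Conditionally Gaussian scores also appear in Lavie et al. (2026), who integrate out a single score matrix in a Bayesian model of attention. What we add is the application of this coupling across a growing number of heads, together with the decomposition (10).

## 2 Preliminaries

**Notation.** We write $\Vert$ for concatenation, $\odot$ for the entrywise product, $|\cdot|$ for the Frobenius norm, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. The Gram matrix of a matrix $Y$ with $d$ columns is
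$$\mathsf G(Y)=YY^\top/d .$$
A map is *tame* if it is continuous and polynomially bounded. A weight matrix or column vector with $r$ rows has *scale* $\tau>0$ if its entries are i.i.d. $\mathcal N(0,\tau^2/r)$. Distinct parameters are independent.

**Graph data and limits.** The graph has $n$ nodes, neighbourhoods $\mathcal N_a$ and feature matrix $X$. These data and the depths are fixed. Limits are taken along any sequence of networks in which all hidden widths and head counts tend to infinity.

**Multi-head layers.** A layer of width $d$ with $m$ heads maps an input $f$, with one row per node, to
$$V_h=fW_h,\qquad S_h=s(E_h),\qquad g=\big[S_1V_1\Vert\cdots\Vert S_mV_m\big]W^{\rm out}. \tag{1}$$
The matrices $W_h$ and $W^{\rm out}$ have $d$ columns and scales $\sigma_w$ and $\sigma_H$, and are drawn afresh in each layer. The *scores* $E_h$ form a vector of fixed dimension, and $s$ is a fixed map into $\mathbb R^{n\times n}$. Starting from $f^0=X$, layer $\ell$ produces $g^\ell$ and $f^\ell=\psi(g^\ell)$. The activation $\psi$ acts entrywise and is ReLU or any other tame function. The models differ in $E_h$ and $s$.

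**Graph Attention Network (GAT).** With $v_h,v_h'\in\mathbb R^d$ of scale $\sigma_v$,
$$E_h(a,i)=(V_hv_h)_a+(V_hv'_h)_i,\qquad i\in\mathcal N_a. \tag{2}$$
Here $s(E)=\phi(\sigma(E))$ on edges and zero elsewhere. The activation $\sigma$ acts entrywise, and $\phi$ is the softmax over each neighbourhood or a substitute such as the identity.

**Graphormer.** The input $f$ of layer $\ell$ is $f^{\ell-1}$ augmented by a positional encoding with covariance $R^{(\ell)}$ and mixing weight $\alpha$ (Appendix A). With $W_h^Q,W_h^K$ having $d$ columns and scales $\sigma_Q,\sigma_K$,
$$Q_h=fW_h^Q,\qquad E_h(a,i)=d^{-1/2}\big(Q_h(fW^K_h)^\top\big)_{ai}+b_{h,\rho(a,i)}. \tag{3}$$
Here $\rho(a,i)$ is a fixed structural label, the biases are i.i.d. $\mathcal N(0,\sigma_b^2)$, and $s=\phi$ is the row-wise softmax or a substitute.

**Specformer.** Let $U$ contain the eigenvectors of the normalised Laplacian, and let $H^0$ be the fixed matrix of eigenvalue tokens. Each head $h$ has its own encoder $H^0=H^{0,h},H^{1,h},\dots,H^{T,h}$. Each encoder step is a layer (1) with scores (3) and $s=\phi$. It has no bias, positional encoding or activation, and its scales are $\sigma_V,\sigma_O$ in place of $\sigma_w,\sigma_H$. With a decoder vector $w_h$ of scale $\sigma_\lambda$, the graph convolution layers use
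$$E_h=H^{T,h}w_h\in\mathbb R^n,\qquad s(E)=U\operatorname{diag}(\sigma(E))U^\top. \tag{4}$$
Encoders and decoders may be shared by the graph convolution layers or drawn afresh in each.

**Graph Transformer Network (GTN).** Let $\tilde A_i$, $i\in\mathcal T$, be the normalised adjacency matrices of the edge types, and let $r$ be the meta-path length. The scores of a head are independent coefficients $\beta_{k,i}\sim\mathcal N(0,\sigma_k^2)$, and
$$s(\beta)=\Big(\sum_i\beta_{1,i}\tilde A_i\Big)\cdots\Big(\sum_i\beta_{r,i}\tilde A_i\Big). \tag{5}$$

## 3 Gaussian Process Limits by Conditioning

All four limits are instances of one recursion. Let $K$ be the limiting Gram matrix of the input of layer $\ell$, and let $\Gamma$ be the limiting covariance of its scores. The node-level kernel is
$$\Sigma^{(\ell)}=\sigma_H^2\sigma_w^2\,\mathbb E\big[s(\xi)Ks(\xi)^\top\big],\qquad \xi\sim\mathcal N(0,\Gamma), \tag{6}$$
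and the post-activation kernels are
$$K^{(0)}=\mathsf G(X),\qquad K^{(\ell)}=\mathbb E\big[\psi(z)\psi(z)^\top\big],\quad z\sim\mathcal N(0,\Sigma^{(\ell)}). \tag{7}$$
Table 1 shows where $\Gamma$ comes from. The theorems are stated in Appendix B and proved in Appendix C.

**Table 1.** After the indicated conditioning, the scores of different heads are independent centred Gaussian vectors at every finite width. Replacing each Gram matrix by its limit gives $\Gamma$.

| Model | Condition on | Conditional covariance of $E_h$ |
|---|---|---|
| GAT | input and values | $\sigma_v^2\big(\mathsf G(V_h)_{ab}+\mathsf G(V_h)_{ij}\big)$ |
| Graphormer | input and queries | $\sigma_K^2\,\mathsf G(Q_h)_{ab}\,\mathsf G(f)_{ij}+\sigma_b^2\mathbf 1_{\rho(a,i)=\rho(b,j)}$ |
| Specformer | encoders | $\sigma_\lambda^2\,\mathsf G(H^{T,h})$ |
| GTN | nothing | diagonal, with entries $\sigma_k^2$ |

### 3.1 Remarks on the proof

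**Three averages.** Averaging over the channels of one head makes $\mathsf G(V_h)$ deterministic. Averaging over heads produces the expectation (6). Averaging over output channels produces (7), which starts the next layer.

> Each of these is an average over conditionally independent Gaussian vectors whose covariances converge. One lemma covers all three.

**Shared weights.** The head-wise variance computation of Ayday et al. integrates out $W_h$ with $S_h$ held fixed. For GAT this needs further justification, since $S_h$ depends on $W_h$. Here Hölder's inequality deals with that dependence in one line.

## 4 Discussion

The proof uses the weak law of large numbers for i.i.d. variables, the inequalities of Hölder and Minkowski, and continuity of the matrix square root. Its induction hypothesis concerns a single $n\times n$ Gram matrix. Because that matrix converges in every $L^p$, no architecture needs moment estimates of its own, and convergence of moments follows at no extra cost.

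**Broader perspective.** Any other layer of the form (1) with conditionally Gaussian scores can be treated by adding a row to Table 1. Our results concern a fixed graph and a fixed depth. We do not revisit the block-model analysis that Ayday et al. carry out on the limiting kernels.

## Appendix A. Modelling Conventions

**Variances.** Every variance is normalised by the dimension being summed over. For the output projections and attention vectors, the statements of Ayday et al. print $d_{\ell-1}$, whereas their proofs use $d_\ell$. We follow the proofs. The two conventions agree for equal widths.

**Positional encodings.** Let $f^{\ell-1}$ have $d'$ columns and let the encoding $P$ have $d_P$ columns. To realise the mixing weight $\alpha\in[0,1]$, we take
$$f=\sqrt{d'+d_P}\,\Big[\sqrt{\alpha/d'}\,f^{\ell-1}\,\Big\Vert\,\sqrt{1-\alpha}\,P\Big],\qquad \mathsf G(f)=\alpha\,\mathsf G(f^{\ell-1})+(1-\alpha)PP^\top. \tag{8}$$
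Either $P$ is fixed and $R^{(\ell)}=PP^\top$, or $d_P\to\infty$ and the columns of $\sqrt{d_P}\,P$ are i.i.d. $\mathcal N(0,R^{(\ell)})$. The second case includes centrality encoding. Appendix C uses only the convergence of $\mathsf G(f)$, so other normalisations are handled in the same way.

**Nonlinearities.** We assume that every map $s$ is polynomially bounded. This is automatic for softmax attention. In the other cases it ensures that (6) is finite, and Ayday et al. also assume polynomial bounds in their moment lemmas. Appendix C takes $s$ to be continuous, in keeping with their use of the continuous mapping theorem. Appendix D shows that measurability suffices.

**Several inputs.** To treat finitely many inputs jointly, stack them vertically. The layer keeps the form (1), with $E_h$ listing the scores for all inputs and $s$ block diagonal. The proofs are unchanged, with $K_{ab}$ read as $K_{ab}(X,X')$. We therefore write them for one input.

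## Appendix B. Formal Statements of the Limit Theorems

We say that a list of random vectors *converges to* $\mathcal{GP}(0,M)$ if any fixed finite number of them converge jointly, in distribution and with all mixed moments, to independent $\mathcal N(0,M)$ vectors. Scores are listed by head, and the columns of $g^\ell$ by channel. Independence of heads and of channels in the limit is thus part of each statement.

The following hold for every layer $\ell$, with $K^{(\ell)}$ defined by (7). For a score kernel $\Gamma$, put
$$C_{ai,bj}=\mathbb E\big[s(\xi)_{ai}\,s(\xi)_{bj}\big],\qquad \xi\sim\mathcal N(0,\Gamma).$$

**Theorem 1 (GAT).** *Let $K=K^{(\ell-1)}$.*

(I) *The scores converge to $\mathcal{GP}(0,\Gamma)$, where $\Gamma_{ai,bj}=\sigma_w^2\sigma_v^2(K_{ab}+K_{ij})$.*

(II) *The columns of $g^\ell$ converge to $\mathcal{GP}(0,\Sigma^{(\ell)})$, where*
$$\Sigma^{(\ell)}_{ab}=\sigma_H^2\sigma_w^2\sum_{i\in\mathcal N_a}\sum_{j\in\mathcal N_b}K_{ij}\,C_{ai,bj}.$$

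**Theorem 2 (Graphormer).** *Let $\tilde K=\alpha K^{(\ell-1)}+(1-\alpha)R^{(\ell)}$.*

(I) *The scores converge to $\mathcal{GP}(0,\Gamma)$, where*
$$\Gamma_{ai,bj}=\sigma_Q^2\sigma_K^2\tilde K_{ab}\tilde K_{ij}+\sigma_b^2\mathbf 1_{\rho(a,i)=\rho(b,j)}.$$

(II) *The columns of $g^\ell$ converge to $\mathcal{GP}(0,\Sigma^{(\ell)})$, where $\Sigma^{(\ell)}_{ab}=\sigma_H^2\sigma_w^2\sum_{i,j}\tilde K_{ij}\,C_{ai,bj}$.*

**Theorem 3 (Specformer).** *Let $K_H^{(0)}=\mathsf G(H^0)$.*

(I) *In step $t$ of encoder $h$, the scores converge to $\mathcal{GP}(0,\Gamma)$ and the columns of $H^{t,h}$ converge to $\mathcal{GP}(0,K_H^{(t)})$, where*
$$\Gamma_{ai,bj}=\sigma_Q^2\sigma_K^2K^{(t-1)}_{H,ab}K^{(t-1)}_{H,ij},\qquad K^{(t)}_{H,ab}=\sigma_O^2\sigma_V^2\sum_{i,j}K^{(t-1)}_{H,ij}\,C_{ai,bj}.$$
*The limits for different encoders are independent.*

(II) *The columns of $g^\ell$ converge to $\mathcal{GP}(0,\Sigma^{(\ell)})$, where*
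$$\Sigma^{(\ell)}=\sigma_H^2\sigma_w^2\,U\big(K_\lambda\odot(U^\top K^{(\ell-1)}U)\big)U^\top$$
*and $K_\lambda=\mathbb E[\sigma(\xi)\sigma(\xi)^\top]$ for $\xi\sim\mathcal N(0,\sigma_\lambda^2K_H^{(T)})$.*

**Theorem 4 (GTN).** *The columns of $g^\ell$ converge to $\mathcal{GP}(0,\Sigma^{(\ell)})$, where*
$$\Sigma^{(\ell)}=\sigma_H^2\sigma_w^2\prod_{k=1}^r\sigma_k^2\sum_{i_1,\dots,i_r\in\mathcal T}(\tilde A_{i_1}\cdots\tilde A_{i_r})\,K^{(\ell-1)}\,(\tilde A_{i_1}\cdots\tilde A_{i_r})^\top.$$

## Appendix C. Proofs of Theorems 1–4

**Proof technique.** For random arrays of fixed shape, write $Y\xrightarrow{L}Y_*$ if $\|Y-Y_*\|_p\to0$ for every $1\le p<\infty$. The limit $Y_*$ does not depend on the size of the network and has all moments. We prove by induction that $\mathsf G(f^\ell)\xrightarrow{L}K^{(\ell)}$, and obtain the theorems along the way.

If $D\to0$ in probability and $D$ is bounded in every $L^p$, then $D\xrightarrow{L}0$, because
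$$\mathbb E|D|^p\le\varepsilon^p+\|D\|_{2p}^p\,\mathbb P(|D|>\varepsilon)^{1/2}.$$
We use two consequences. Tame maps preserve $\xrightarrow{L}$, and the weak law of large numbers holds in the sense of $\xrightarrow{L}$ for i.i.d. variables with all moments.

### C.1 Convergence of the pre-activations

Let $z_1,\dots,z_N$ be random vectors of fixed dimension, with $N\to\infty$. We call them a **Gaussian family with limit $M$** if:

- conditionally on some $\sigma$-field, they are independent with $z_j\sim\mathcal N(0,M_j)$;
- the random matrices $M_j$ all have the same law, and $M_1\xrightarrow{L}M$ with $M$ deterministic.

The $M_j$ may depend on one another, and $M$ may be singular.

**Lemma 5 (Gaussian families).** *A Gaussian family with limit $M$ has the following properties.*

(a) *It converges to $\mathcal{GP}(0,M)$.*

(b) *For every tame $F$, we have $\frac1N\sum_{j}F(z_j)\xrightarrow{L}\mathbb EF(z)$, where $z\sim\mathcal N(0,M)$.*

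*Proof.* Both claims concern only the joint law of the $z_j$. We may therefore take $z_j=M_j^{1/2}\gamma_j$, where $\gamma_1,\gamma_2,\dots$ is one fixed sequence of i.i.d. standard Gaussian vectors, independent of all the $M_j$. The vectors $z_j^*=M^{1/2}\gamma_j$ are i.i.d. $\mathcal N(0,M)$.

The square root is continuous on the positive semidefinite matrices, so $(B,\gamma)\mapsto B^{1/2}\gamma$ is tame. Hence $z_j\xrightarrow{L}z_j^*$ for each $j$, which proves (a). The pairs $(z_j,z_j^*)$ all have the same law, so Minkowski's inequality gives
$$\Big\|\frac1N\sum_jF(z_j)-\mathbb EF(z)\Big\|_p\le\|F(z_1)-F(z_1^*)\|_p+\Big\|\frac1N\sum_jF(z_j^*)-\mathbb EF(z)\Big\|_p .$$
The first term tends to zero because $F$ is tame, and the second by the law of large numbers. ∎

The basic example is a Gaussian projection. Let $W$ have scale $\tau$, be independent of $Y$, and have a growing number of columns. Given $Y$, the columns of $YW$ are i.i.d. $\mathcal N(0,\tau^2\mathsf G(Y))$. Using Lemma 5(b) with $F(z)=zz^\top$, we find that for deterministic $M$,
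$$\mathsf G(Y)\xrightarrow{L}M\quad\Longrightarrow\quad\begin{cases}\text{the columns of }YW\text{ are a Gaussian family with limit }\tau^2M,\\[2pt] \mathsf G(YW)\xrightarrow{L}\tau^2M.\end{cases} \tag{9}$$

**Lemma 6 (One layer).** *In the layer (1), suppose that $\mathsf G(f)\xrightarrow{L}K$ with $K$ deterministic, and that $E_1,\dots,E_m$ are a Gaussian family with limit $\Gamma$. Then the columns of $g$ are a Gaussian family with limit*
$$\Sigma=\sigma_H^2\sigma_w^2\,\mathbb E\big[s(\xi)Ks(\xi)^\top\big],\qquad\xi\sim\mathcal N(0,\Gamma).$$

*Proof.* Put $Y=[S_1V_1\Vert\cdots\Vert S_mV_m]$ and $\Delta_h=\mathsf G(V_h)-\sigma_w^2K$. Then
$$\mathsf G(Y)=\frac1m\sum_hS_h\,\mathsf G(V_h)\,S_h^\top=\frac{\sigma_w^2}{m}\sum_hs(E_h)Ks(E_h)^\top+\frac1m\sum_hS_h\Delta_hS_h^\top. \tag{10}$$
By Lemma 5(b), the first term on the right converges to $\Sigma/\sigma_H^2$.

The $S_h$ have a common law, and so do the $\Delta_h$. By the inequalities of Minkowski and Hölder, the second term has $L^p$ norm at most
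$$\|S_1\|_{3p}^2\,\|\Delta_1\|_{3p},$$
whatever the dependence between $S_h$ and $\Delta_h$. The first factor is bounded, by Lemma 5(a) and the polynomial bound on $s$. The second tends to zero by (9).

Thus $\mathsf G(Y)\xrightarrow{L}\Sigma/\sigma_H^2$. Since $W^{\rm out}$ is independent of $Y$, applying (9) to $g=YW^{\rm out}$ finishes the proof. ∎

**The induction.** We have $\mathsf G(f^0)=K^{(0)}$. Assume that $\mathsf G(f^{\ell-1})\xrightarrow{L}K^{(\ell-1)}$. Sections C.2–C.5 verify the hypotheses of Lemma 6 for layer $\ell$ and identify $\Sigma$ with the stated $\Sigma^{(\ell)}$. The scores and the columns of $g^\ell$ are then Gaussian families, and Lemma 5(a) gives their convergence. Lemma 5(b) with $F(z)=\psi(z)\psi(z)^\top$ gives $\mathsf G(f^\ell)\xrightarrow{L}K^{(\ell)}$, which closes the induction.

### C.2 The scores of GAT

Condition on $f$ and all the $V_h$. By (2), $E_h$ is a linear function of $(v_h,v_h')$. The $E_h$ are therefore independent centred Gaussian vectors with covariances
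$$(M_h)_{ai,bj}=\sigma_v^2\big(\mathsf G(V_h)_{ab}+\mathsf G(V_h)_{ij}\big). \tag{11}$$
These have a common law, and $\mathsf G(V_1)\xrightarrow{L}\sigma_w^2K^{(\ell-1)}$ by (9). So the scores are a Gaussian family with the limit in Theorem 1(I). The identity
$$\mathbb E\big[s(\xi)Ks(\xi)^\top\big]_{ab}=\sum_{i,j}K_{ij}\,C_{ai,bj} \tag{12}$$
gives the kernel in (II), since $s$ vanishes off the edges. This proves Theorem 1. ∎

### C.3 The scores of Graphormer

By (8), together with the law of large numbers when $P$ is random, $\mathsf G(f)\xrightarrow{L}\tilde K$. Condition on $f$ and all the $Q_h$. The columns of $fW_h^K$ are then i.i.d. $\mathcal N(0,\sigma_K^2\mathsf G(f))$, and (3) is linear in these columns and the biases. The $E_h$ are therefore independent centred Gaussian vectors with covariances
$$(M_h)_{ai,bj}=\sigma_K^2\,\mathsf G(Q_h)_{ab}\,\mathsf G(f)_{ij}+\sigma_b^2\mathbf 1_{\rho(a,i)=\rho(b,j)}. \tag{13}$$
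These have a common law, and $\mathsf G(Q_1)\xrightarrow{L}\sigma_Q^2\tilde K$ by (9). Products are tame, so the scores are a Gaussian family with the limit in Theorem 2(I). Identity (12), with $\tilde K$ for $K$, gives the kernel in (II). This proves Theorem 2. ∎

### C.4 The scores of Specformer

An encoder is the network of Section C.3 with no positional encoding, $\sigma_b=0$ and $\psi$ the identity. The induction for that network gives Theorem 3(I), as well as $\mathsf G(H^{T,1})\xrightarrow{L}K_H^{(T)}$. Different encoders are i.i.d. already at finite width.

Now condition on all the encoders. By (4), the $E_h$ are independent with laws $\mathcal N(0,\sigma_\lambda^2\mathsf G(H^{T,h}))$. They form a Gaussian family with limit $\sigma_\lambda^2K_H^{(T)}$. Lemma 6 does not require the scores to be independent of $f$, so it applies even if earlier layers used the same encoders and decoders. With $\bar\lambda=\sigma(\xi)$,
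$$s(\xi)Ks(\xi)^\top=U\big((\bar\lambda\bar\lambda^\top)\odot(U^\top KU)\big)U^\top .$$
Taking expectations gives the kernel in (II). This proves Theorem 3. ∎

### C.5 The scores of GTN

The scores are i.i.d. across heads with a fixed Gaussian law, so they are a Gaussian family. Expand $s(\beta)Ks(\beta)^\top$ by (5) and use
$$\mathbb E\prod_{k=1}^r\beta_{k,i_k}\beta_{k,j_k}=\prod_{k=1}^r\sigma_k^2\,\mathbf 1_{i_k=j_k}.$$
This gives the stated kernel and proves Theorem 4. ∎

## Appendix D. Discontinuous Nonlinearities

This extension is needed only if $\sigma$ or $\phi$ is discontinuous. In particular, it allows softmax GAT with any measurable $\sigma$.

**Proposition 7.** *Theorems 1–3 remain true if the maps $s$ are Borel measurable and polynomially bounded.*

*Proof.* Continuity of $s$ was used once, when Lemma 5(b) was applied to the scores in (10). Write $\hat M\approx M$ if $\mathbb P(\ker\hat M=\ker M)\to1$.

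*Step 1: if $M_1\approx M$, then Lemma 5(b) holds for every polynomially bounded Borel $F$.* Centred Gaussian laws whose covariances have null space $\ker M$ have positive densities on the range of $M$, and these depend continuously on the covariance. By Scheffé's lemma, the law of $z_1$ converges to $\mu=\mathcal N(0,M)$ in total variation.

Given $p$ and $\varepsilon$, choose a bounded continuous $F_0$ with $\|F-F_0\|_{L^p(\mu)}\le\varepsilon$. Since the moments of $z_1$ are bounded, $\limsup\|(F-F_0)(z_1)\|_p\le\varepsilon$. Applying Lemma 5(b) to $F_0$ bounds the limiting $L^p$ error for $F$ by $2\varepsilon$.

*Step 2: the scores satisfy $M_1\approx\Gamma$.* For GAT, Graphormer and the encoders, add $\mathsf G(f)\approx K$ to the induction hypothesis, where $K$ is the limit of $\mathsf G(f)$. This holds for a deterministic input. It survives (8), because $PP^\top\approx R^{(\ell)}$ and the null space of a sum of positive semidefinite matrices is the intersection of their null spaces.

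Work on the event $\ker\mathsf G(f)=\ker K$, with $d$ at least the number of rows of $f$. The Gaussian columns of each $V_h$ and $Q_h$ almost surely span the range of $K$, so $\mathsf G(V_h)$ and $\mathsf G(Q_h)$ have null space $\ker K$. Two positive semidefinite matrices have the same null space exactly when each is dominated by a multiple of the other. Formulas (11) and (13) preserve this relation, so $\ker M_h=\ker\Gamma$ for every $h$. By Step 1, Lemma 6 holds for this layer.

It remains to pass the added hypothesis to the next layer. If $u\in\ker\Sigma$, then $s(\xi)^\top u\in\ker K$ almost surely. On our event the conditional law of $E_h$ has the same null sets as the law of $\xi$. Hence $S_h^\top u\in\ker\mathsf G(V_h)$ for all $h$, and $u\in\ker\mathsf G(Y)$ by (10). Since $\mathsf G(Y)\xrightarrow{L}\Sigma/\sigma_H^2$ and rank is lower semicontinuous, this inclusion gives $\mathsf G(Y)\approx\Sigma$.

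Likewise, if $u\in\ker K^{(\ell)}$, then $u^\top\psi(z)=0$ almost surely for $z\sim\mathcal N(0,\Sigma)$. Thus $u^\top\psi(g)=0$ almost surely on the event $\ker\mathsf G(Y)=\ker\Sigma$, and the same rank argument gives $\mathsf G(f^\ell)\approx K^{(\ell)}$.

Finally, the graph convolution layers of Specformer have $M_1=\sigma_\lambda^2\mathsf G(H^{T,1})\approx\sigma_\lambda^2K_H^{(T)}$ by the encoder case, so Step 1 applies to them directly. ∎
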